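\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\zh}{\widehat z}
\newcommand{\muh}{\widehat\mu}
\newcommand{\fh}{\widehat f}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\rhomin}{\rho_{\min}}
\newcommand{\lbd}{\delta_{\rm lbl}}

\title{Step and Smooth Cluster Recovery as a Pigeonhole Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the cluster recovery theorem of Vinas and Amini, which identifies the labels of a step function observed through a continuous contaminant. Their proof is an induction over paths in a neighbor graph. We replace it by one use of the pigeonhole principle, applied to the set of values taken by the difference of two decompositions. The proof takes a few lines, keeps the original constant, and covers inputs in any metric space and outputs in any normed space. An example shows that the constant is optimal.
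\end{abstract}

\section{Introduction}

A decomposition problem asks for two structured signals when only their sum is observed. Before either can be estimated, one needs to know whether the sum determines them. In the step and smooth problem of Vinas and Amini~\cite{VA}, the noiseless observations are
\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\mu^*_{z_i^*},\qquad i=1,\dots,n.
\end{equation}
Here $f^*$ is a continuous contaminant, $\mu_1^*,\dots,\mu_M^*$ are the levels of a step function, and $z_i^*\in[M]=\{1,\dots,M\}$ are its labels. All three are unknown. The main theorem of~\cite{VA} says that least squares recovers the labels exactly if, at the scale where the sample becomes connected, the modulus of continuity is less than $1/(2M)$ times the smallest gap $\gamma$ between levels.

In this paper we give a short proof of that theorem. The idea is to work with the set $S$ of \emph{values} that the error $\fh-f^*$ of an exact fit takes on the sample. This set is connected by steps shorter than $\gamma/M$, yet among any $M+1$ of its points, two are at least $\gamma$ apart. It therefore has at most $M$ points and diameter less than $\gamma$, which leaves no room to confuse two levels.

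\subsection{Applications}

Vinas and Amini motivate~\eqref{eq:model} by non-linear independent component analysis and by bias field correction in magnetic resonance imaging. In the latter, after taking logarithms, $f^*$ is the bias field and the levels are tissue intensities. Scans with several sequences have vector-valued levels, so we work in a normed space throughout.

\subsection{Prior Work}

Kim and Tagare~\cite{KT} studied the multiplicative form of the problem with known ratios between the levels; see the account in~\cite[Section~1.2]{VA}. The finite-sample theorem with unknown levels is due to Vinas and Amini, and theirs is the only earlier proof we know. Our numbering and comparisons refer to their arXiv version. We have not been able to compare with the proofs in the 2025 journal version.

Their argument is an induction on the length of a path in the neighbor graph. Given a path whose ends share an estimated label, they record the last visit to each label and use these visits to select a sequence of edges recursively. They show that at most $M$ edges are selected. They then telescope the true and the estimated levels along these edges, using the induction hypothesis to cross the omitted parts of the path.

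We keep their opening step, which subtracts the two decompositions, and their closing step, which turns a refinement of partitions into an equality. Our contribution is to replace everything in between. Once we pass to the set of values, sample points with the same error are a single point, so there are no omitted parts to cross. The induction over paths, the last-visit construction and the two telescoping identities are no longer needed.

The principle behind our count is familiar in coarse geometry. Bounds on the diameter of chain-connected sets define dimension zero~\cite[Section~3]{BDHM}, and the finite union theorem for asymptotic dimension~\cite[Corollary~26]{BD} carries such bounds over to finite unions. Our count is an elementary, single-scale instance of that principle. No result from these papers, or from~\cite{VA}, is used in the proofs.

\section{Identifiability Theory}

We use the setting of~\cite{VA}. Fix a metric space $(\Xc,d)$, a normed space $(\Yc,\|\cdot\|)$ and a modulus of continuity $\omega:[0,\infty)\to[0,\infty)$, which as usual is nondecreasing. Put
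\[
\Fc_\omega=\bigl\{f:\Xc\to\Yc\;:\;\|f(x)-f(x')\|\le\omega(d(x,x'))\text{ for all }x,x'\in\Xc\bigr\}.
\]
The estimator is any solution of
\begin{equation}\label{eq:opt}
(\fh,\muh,\zh)\in\operatorname*{argmin}_{f\in\Fc_\omega,\ \mu\in\Yc^M,\ z\in[M]^n}\ \frac1n\sum_{i=1}^n\|y_i-\mu_{z_i}-f(x_i)\|^2 .
\end{equation}
Its \emph{zero-mean version} has the extra constraint $\sum_i f(x_i)=0$. Since the labels are trivial when $M=1$, we take $M\ge2$ and write
\[
\gamma=\min_{k\ne\ell}\|\mu_k^*-\mu_\ell^*\|.
\]

\begin{defn}[Neighbor graph and connectivity]
For $X=\{x_i\}_{i=1}^n$ and $\rho\ge0$, the graph $G_\rho(X)$ on $[n]$ joins $i\ne j$ when $d(x_i,x_j)\le\rho$. The connectivity $\rhomin$ is the least $\rho$ for which this graph is connected.
\end{defn}

\begin{defn}[Label distance]
Suppose that all $M$ labels occur in $z^*$. For $\delta\ge0$, join two labels $k\ne\ell$ when $d(x_i,x_j)\le\delta$ for some $i,j$ with $z_i^*=k$ and $z_j^*=\ell$. The label distance $\lbd$ is the least $\delta$ for which this graph on $[M]$ is connected.
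\end{defn}

Both minima exist because there are finitely many pairwise distances, and they equal the infima used in~\cite{VA}. We can now state the theorem of Vinas and Amini~\cite[Theorem~1]{VA}, in the generality of their appendix.

\begin{thm}[Cluster recovery]\label{thm:main}
Suppose that~\eqref{eq:model} holds with $f^*\in\Fc_\omega$, and that
\begin{equation}\label{eq:cond}
\omega(\rhomin)<\frac{\gamma}{2M}.
\end{equation}
Then every solution of~\eqref{eq:opt} satisfies
\begin{equation}\label{eq:refine}
\zh_i=\zh_j\ \Longrightarrow\ z_i^*=z_j^*\qquad\text{for all }i,j\in[n].
\end{equation}
If all $M$ labels occur in $z^*$, then the misclassification error is zero: there is a permutation $\pi$ of $[M]$ with $z_i^*=\pi(\zh_i)$ for all $i$.
\end{thm}

The assumption that all labels occur is also made in~\cite[Appendix~A]{VA}. It cannot be dropped from the last assertion, since a spare label can be used to split a cluster into two parts with the same level.

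For completeness we also prove the accompanying bound on the levels~\cite[Proposition~1]{VA}.

\begin{prop}[Level recovery]\label{prop:level}
In the setting of Theorem~\ref{thm:main}, suppose that all $M$ labels occur. After relabeling, every solution of the zero-mean version of~\eqref{eq:opt} has $\zh=z^*$ and
\[
\max_{k\in[M]}\|\mu_k^*-\muh_k\|\le 2(M-1)\,\omega(\lbd)+\Bigl\|\frac1n\sum_{i=1}^n f^*(x_i)\Bigr\|.
\]
\end{prop}

Each factor in~\eqref{eq:cond} has a direct role in our proof. The $2$ comes from subtracting two members of $\Fc_\omega$. The $M$ is the number of pigeonholes, one for each fitted level. The next result shows that nothing is lost in this count.

\begin{prop}[Sharpness]\label{prop:sharp}
For every $M\ge2$ there is an instance of~\eqref{eq:model} with $\Xc=\Yc=\mathbb R$, $f^*\in\Fc_\omega$, all $M$ labels present and $\omega(\rhomin)=\gamma/(2M)>0$, in which some solution of~\eqref{eq:opt} misclassifies a fraction $1-1/M$ of the sample under every relabeling.
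\end{prop}

This sharpness concerns the program~\eqref{eq:opt}, which imposes no separation on the fitted levels. All three results are proved in Appendix~\ref{app}.

\section{Conclusion}

Cluster recovery in the step and smooth model follows from the triangle inequality and the pigeonhole principle. The neighbor graph is needed only to show that the values of $\fh-f^*$ form a connected set. Counting those values then gives the theorem with its optimal constant.

\appendix
\section{Identifiability Proofs}\label{app}

The true triple has objective value zero in~\eqref{eq:opt}, so every solution fits the data exactly. Hence
\begin{equation}\label{eq:g}
g_i:=\mu^*_{z_i^*}-\muh_{\zh_i}=\fh(x_i)-f^*(x_i),
\qquad\text{and so}\qquad
\|g_i-g_j\|\le2\,\omega(d(x_i,x_j)).
\end{equation}
The counting argument is the proof of the following statement, which contains the refinement theorem of~\cite[Appendix~A]{VA}.

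\begin{thm}\label{thm:refine}
Let $\gamma>0$, let $\mu^*,\muh\in\Yc^M$ and $z^*,\zh\in[M]^n$, and put $g_i=\mu^*_{z_i^*}-\muh_{\zh_i}$. Suppose that
\begin{enumerate}
\item[(a)] $\|\mu_k^*-\mu_\ell^*\|\ge\gamma$ whenever $k\ne\ell$;
\item[(b)] $\|g_i-g_j\|<\gamma/M$ for every edge $ij$ of some connected graph on $[n]$.
\end{enumerate}
Then $\zh_i=\zh_j$ implies $z_i^*=z_j^*$.
\end{thm}

\begin{proof}
Let $S=\{g_1,\dots,g_n\}\subset\Yc$, with repeated values counted once. Join two points of $S$ when they are less than $\gamma/M$ apart. By~(b), this graph on $S$ is connected. By the triangle inequality,
\begin{equation}\label{eq:diam}
\text{a connected subset of $S$ with at most $M+1$ points has diameter less than $\gamma$,}
\end{equation}
since any two of its points are linked by a path of at most $M$ edges.

Suppose that $|S|>M$. Starting from one point and adding one neighbor at a time, choose a connected subset with exactly $M+1$ points. Each of them lies in one of the $M$ sets
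\[
\{\mu_1^*-\muh_k,\ \dots,\ \mu_M^*-\muh_k\},\qquad k\in[M],
\]
so two lie in the same set. By~(a), these two are at least $\gamma$ apart, contradicting~\eqref{eq:diam}.

Hence $|S|\le M$, and~\eqref{eq:diam} applies to $S$ itself. If $\zh_i=\zh_j$, then
\[
\|\mu^*_{z_i^*}-\mu^*_{z_j^*}\|=\|g_i-g_j\|<\gamma,
\]
and~(a) gives $z_i^*=z_j^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition~(a) holds by the definition of $\gamma$, and~(b) holds for the graph $G_{\rhomin}(X)$ by~\eqref{eq:cond} and~\eqref{eq:g}. This proves~\eqref{eq:refine}. Equivalently, there is a map $\pi:[M]\to[M]$ with $z_i^*=\pi(\zh_i)$ for all $i$. If all $M$ labels occur in $z^*$, then $\pi$ is onto, and hence a permutation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}

Here we follow the argument of~\cite{VA}. Let $c=\frac1n\sum_i f^*(x_i)$. Subtracting $c$ from $f^*$ and adding it to every level gives an exact zero-mean fit. Every solution of the zero-mean version therefore also solves~\eqref{eq:opt}, and by Theorem~\ref{thm:main} we may relabel so that $\zh=z^*$.

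Put $\Delta_k=\mu_k^*-\muh_k$, so that $g_i=\Delta_{z_i^*}$. By~\eqref{eq:g}, we have $\|\Delta_k-\Delta_\ell\|\le2\omega(\lbd)$ along each edge of the label graph at scale $\lbd$. That graph is connected and has $M$ vertices, so
\[
\|\Delta_k-g_i\|\le2(M-1)\,\omega(\lbd)\qquad\text{for all }k\in[M],\ i\in[n].
\]
Since $\frac1n\sum_i g_i=-c$, averaging over $i$ gives $\|\Delta_k+c\|\le2(M-1)\,\omega(\lbd)$. The triangle inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $X=\{0,1,\dots,M^2-1\}$ and $\omega(t)=t/2$. Write each $x\in X$ as $x=Ma+b$ with digits $a,b\in\{0,\dots,M-1\}$, and let the observation at $x$ be
\[
y=-\frac x2+Ma=\frac x2-b.
\]
Regard the first expression as the truth, with $f^*(x)=-x/2$, label $a+1$ and level $Ma$. Then $\gamma=M$ and $\rhomin=1$, so $\omega(\rhomin)=1/2=\gamma/(2M)$.

The second expression is an exact fit with $\fh(x)=x/2$, label $b+1$ and level $-b$, so it solves~\eqref{eq:opt}. Each pair $(a,b)$ occurs exactly once. Under any permutation of the labels, the two labelings therefore agree at exactly $M$ of the $M^2$ points. \qed

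\end{document}
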